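# Quantifying Harm in Symmetric Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beckers, Chockler, and Halpern showed that computing quantitative harm is $\mathrm{FP}^{\mathrm{NP}[\log n]}$-complete, and suggested that symmetry would make large instances much easier. We determine how much symmetry helps, for every efficiently given family of permutation groups acting on binary variables. The answer depends only on the number $s$ of orbits on assignments. Completeness persists whenever $\log s$ is at least a fixed power of the number of variables, even if the cause is a single variable. Under the almost-everywhere form of the strong exponential time hypothesis, these are essentially the only NP-hard families, and the optimal running time for every family is $s^{1\pm o(1)}$, up to polynomial factors. We also show that, with contrastive minimality, deciding whether there is any harm at all is complete for $\mathrm P^{\mathrm{NP}[\log n]}$.

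## 1 Introduction

A regulator who must compare policies by the harm that they cause needs both a definition of harm and a way to evaluate it. Beckers, Chockler, and Halpern [4] (BCH from now on) give a definition based on causal models and actual causality [9]. Their main technical result is that evaluating it is $\mathrm{FP}^{\mathrm{NP}[\log n]}$-complete.

This matters most for models with many variables, such as models of a population. These models are often highly symmetric, since exchanging two people or two districts may leave the equations unchanged. BCH suspect that such symmetry makes harm much easier to compute than their theorem indicates.

We extend their theorem from the trivial symmetry group to arbitrary groups, and identify where it stops holding. There are three regimes: polynomial time, $\mathrm{FP}^{\mathrm{NP}[\log n]}$-complete, and an intermediate regime. For example, if $m$ completely interchangeable people each have about $\log m$ binary attributes, then the problem is still complete.

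The upper bound follows from a known method for listing orbits. Our main contribution is the lower bounds, which must hold for a group that we do not get to choose. To prove them, we show that every group with many orbits admits small invariant circuits that read long messages from an assignment.

Section 2 reviews the definitions, and Section 3 states the result. Section 4 compares it with earlier work, and Section 5 concludes. The proofs are in the appendices.

## 2 Causal Models, Actual Causality, and Harm

We use the definitions of BCH. A *causal utility model* $M$ has exogenous variables, endogenous variables $\mathcal V$, and an acyclic system of equations $Y=F_Y$, for $Y\in\mathcal V$. It also has an outcome variable $O\in\mathcal V$, a utility function $\mathbf u$ on the values of $O$, and a default utility $d$. A *context* $\vec u$ gives values to the exogenous variables, and so determines the *actual* values of the others. We write $[\vec Y\gets\vec y]\varphi$ to say that $\varphi$ holds once the equations for $\vec Y$ are replaced by the constants $\vec y$.

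**Definition 1.** $\vec X=\vec x$ rather than $\vec X=\vec x'$ *causes* $O=o$ rather than $O=o'$ in $(M,\vec u)$, where $o'\ne o$, if the following hold.

- **AC1.** The actual values of $\vec X$ and $O$ are $\vec x$ and $o$.
- **AC2.** For some $\vec W\subseteq\mathcal V\setminus\vec X$ with actual values $\vec w$, we have $(M,\vec u)\models[\vec X\gets\vec x',\vec W\gets\vec w]\,O=o'$.
- **AC3.** No strict subset of $\vec X$ has values satisfying AC1 and AC2.

In this case we call $o'$ a *contrast* for $\vec X$.

**Definition 2.** The *quantitative harm* $QH(M,\vec u,\vec X)$ is the maximum, over all contrasts $o'$ for $\vec X$, of
$$\max\bigl(0,\ \min(d,\mathbf u(o'))-\mathbf u(o)\bigr).$$
It is $0$ if there is no contrast.

An *instance* is a triple $I=(M,\vec u,\vec X)$, and $|I|$ is its length. Equations are given by Boolean circuits. Ranges and rational utilities are listed explicitly.

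The class $\mathrm{FP}^{\mathrm{NP}[\log n]}$ consists of the functions computable in polynomial time with logarithmically many NP queries, and $\Theta_2^p=\mathrm P^{\mathrm{NP}[\log n]}$ is the corresponding class of languages. For functions we use metric reductions [16], which make one query and may use the input when interpreting the answer. Logarithms are to base 2.

## 3 Quantitative Harm When the Model Is Symmetric

A *state* assigns a value to every endogenous variable. Let $G$ be a permutation group on a set $\Omega$ of size $n$, given by generators.

**Definition 3.** An instance is *$G$-symmetric* if:

- $\Omega$ is a set of binary endogenous variables;
- at most three endogenous variables lie outside $\Omega$, and $O$ is one of them;
- $G$, extended to fix these other variables, preserves the set $\vec X$; and
- $F_{gY}(\vec u,gv)=F_Y(\vec u,v)$ for all $g\in G$, $Y\in\mathcal V$, and states $v$, where $(gv)(gY)=v(Y)$.

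Intuitively, renaming the variables by an element of $G$ does not change how the world works. Binary variables that take no part in the symmetry can be included in $\Omega$ as fixed points.

We identify an assignment to $\Omega$ with the set of variables that have value 1. Let $s(G)$ be the number of orbits of $G$ on subsets of $\Omega$, so that $n+1\le s(G)\le2^n$.

**Definition 4.** A *family* is a sequence $\mathcal G=(G_1,G_2,\ldots)$ of permutation groups, where $G_i$ acts on $n_i\ge i$ points and its generators can be computed in time polynomial in $i$. The family is

- *tame* if $s(G_i)$ is bounded by a polynomial in $n_i$;
- *rich* if, for some $\delta>0$ and all large $t$, there is an $i\le t$ with $\log s(G_i)\ge t^\delta$.

$\mathrm{Harm}(\mathcal G)$ is the problem of computing $QH$, given $i$ and a $G_i$-symmetric instance. Symmetry is a promise, which reductions must respect.

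Our conditional results use the strong exponential time hypothesis [11] in its almost-everywhere form.

> **SETH.** For every $\delta>0$ there is a $q$ such that every deterministic algorithm for $q$-SAT takes worst-case time at least $2^{(1-\delta)N}$ on $N$-variable formulas, for all sufficiently large $N$.

We use this form because a family may have few symmetries only at widely separated sizes.

**Theorem 1.** *Let $\mathcal G$ be a family.*

**(a)** *The harm in a $G$-symmetric instance $I$ can be computed in time $s(G)\,|I|^{O(1)}$.*

**(b)** *If $\mathcal G$ is rich, then $\mathrm{Harm}(\mathcal G)$ is $\mathrm{FP}^{\mathrm{NP}[\log n]}$-complete, even if $\vec X$ is a single binary variable. Moreover, deciding whether $QH>0$ is $\Theta_2^p$-complete, even if $\vec X$ consists of two variables.*

**(c)** *Assume SETH. If $\mathcal G$ is not tame, then for no $\varepsilon>0$ can $QH>0$ be decided on $\mathcal G$ in time $s(G_i)^{1-\varepsilon}|I|^{O(1)}$, even if $\vec X$ is a single binary variable.*

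**(d)** *Assume SETH. If $\mathcal G$ is not rich, then $\mathrm{Harm}(\mathcal G)$ is not NP-hard under polynomial-time Turing reductions.*

Thus, under SETH, harm is computable in polynomial time exactly for the tame families, and is complete exactly for the rich ones. Parts (a) and (b) are unconditional.

**Example 1.** A policy affects $m$ interchangeable people, each described by $r$ binary variables. An orbit records how many people have each description, so $s=\binom{m+2^r-1}{m}$.

- If $r$ is constant, harm can be computed in polynomial time.
- If $r=\lceil\log\log m\rceil$, then $s=m^{\Theta(\log m)}$. Under SETH, the problem is neither polynomial nor NP-hard.
- If $r=\lceil\delta\log m\rceil$ for any fixed $\delta>0$, the problem is complete.

**Example 2.** There are $m$ interchangeable districts, each with $m$ interchangeable residents, and each resident is described by one bit. Every resident now plays exactly the same role. Still, $s=\binom{2m}{m}$, so the problem is complete.

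## 4 Comparison to Earlier Work

The completeness theorem of BCH follows from Theorem 1(b) for the trivial groups, together with the general upper bound in Appendix A. Theorem 1(b) extends it to every rich family. It also shows that approximating harm within any multiplicative factor is $\Theta_2^p$-hard, since an approximation tells us whether $QH>0$.

BCH state that deciding whether there is harm is DP-complete. Their upper bound holds if minimality excludes every strict subset that can produce *some* better outcome. In Definition 1, however, AC3 refers to a fixed $o'$. With that definition, Theorem 1(b) shows that the problem is not in DP unless the polynomial hierarchy collapses [13]. Our other lower bounds use single-variable causes, so they do not depend on this point.

Eiter and Lukasiewicz [8] obtain tractable cases of causality by restricting the causal graph. Our restriction is of a different kind.

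For symmetry, the closest work is that of Clote and Kranakis [6] and of Babai, Beals, and Takácsi-Nagy [2]. The latter identified $s(G)$ as the parameter governing the circuit complexity of $G$-invariant functions, and showed that all such functions have circuits of size polynomial in $s(G)$. Our lower bounds need invariant circuits that are much *smaller* than $s(G)$ and nevertheless distinguish many orbits.

Part (a) is an application of Schmalz's ladder algorithm [19], and we claim no novelty for the listing method. Our structural lemma is in the spirit of Babai and Pyber [3], who showed that few orbits force large alternating composition factors. Parts (b) and (c) use consequences of the classification of finite simple groups. Part (c) also uses Babai's canonical form, published as a preliminary report [1].

## 5 Discussion and Conclusion

The suspicion of BCH is correct in a precise sense: symmetry reduces the search from all assignments to one assignment per orbit. Under SETH, no family of groups allows a further polynomial saving in the worst case. In a population model, tractability therefore depends on how many kinds of people there can be, and interchangeability alone is not enough.

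Like the reduction of BCH, ours uses a complicated equation for the outcome. Combining symmetry with restrictions on the equations may give further tractable cases. We also leave open the classification for groups that permute variables with larger ranges.

## Appendix A: The Complexity of Computing Harm

We use the standard polynomial-time algorithms for permutation groups [14, 21]. They compute orbits, block systems, pointwise stabilizers, kernels of actions, elements with prescribed images, and socles, and they keep generating sets of polynomial size.

### A.1 Upper bounds

Let $v_0$ be the actual state. For a state $v$, define
$$\operatorname{dev}(v)=\{Y\in\mathcal V: v(Y)\ne v_0(Y)\text{ and }v(Y)\ne F_Y(\vec u,v)\}.$$

**Lemma 2.** *An outcome $o'\ne o$ is a contrast for $\vec X$ iff some state with outcome $o'$ has $\operatorname{dev}(v)\subseteq\vec X$, and no such state has $\operatorname{dev}(v)\subsetneq\vec X$.*

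*Proof.* The state produced by an intervention as in AC2 has $\operatorname{dev}(v)\subseteq\vec X$. Conversely, given such a state, set $\vec X$ to its values in $v$, and let $\vec W$ consist of the other variables on which $v$ agrees with $v_0$. Then $v$ solves the resulting equations. Now apply this equivalence to $\vec X$ and to its strict subsets. ∎

Membership in $\mathrm{FP}^{\mathrm{NP}[\log n]}$, for all instances, follows by the census technique [10]. Lemma 2 gives two NP statements for each $o'$. Binary search finds the number $t$ of true statements. Given $t$, a nondeterministic machine can guess witnesses for $t$ statements and thereby learn all the truth values. So "$QH\ge h$" becomes an NP query. A second binary search, over the polynomially many possible values of harm, finds $QH$. In particular, deciding whether $QH>0$ is in $\Theta_2^p$.

**Lemma 3** (Schmalz's algorithm [19])**.** *Suppose that $G$ has $s_j$ orbits on sets of size at most $j$. In time $s_jn^{O(1)}$, we can list representatives of these orbits and build a table. Using the table, we can find in time $n^{O(1)}$ an element taking any such set to its representative.*

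*Proof.* We proceed by induction on size, also storing the stabilizer $G_T$ of each representative $T$.

A *flag* is a pair $(S,y)$ with $|S|=j+1$ and $y\in S$. It is *standard* if $T=S\setminus\{y\}$ is a representative and $y$ is least in its $G_T$-orbit. Every orbit of flags contains exactly one standard flag. An element taking $(S,y)$ to it can be found with one recursive lookup, on $S\setminus\{y\}$.

For each standard flag $(S,z)$, standardize all the flags $(S,y)$ with $y\in S$. The lexicographically first result $(S^*,z^*)$ depends only on the orbit of $S$. Make $S^*$ the representative, and store an element taking $S$ to $S^*$. The stabilizer of $S^*$ is generated by the stabilizer of $(S^*,z^*)$, together with the elements found that take a flag $(S^*,y)$ to $(S^*,z^*)$.

To look up a new set, standardize one of its flags and apply the stored element. This makes only one recursive call, and there are at most $ns_j$ standard flags, so the time bounds follow. ∎

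*Proof of Theorem 1(a).* The equations have a unique solution, so $gv_0=v_0$ for all $g\in G$. Hence $\operatorname{dev}(gv)=g\operatorname{dev}(v)$, and the conditions on states in Lemma 2 are constant on orbits. It suffices to examine each representative from Lemma 3 with each setting of the variables outside $\Omega$. ∎

*Proof of Theorem 1(d).* Suppose that $q$-SAT reduces to $\mathrm{Harm}(\mathcal G)$ with queries of length at most $N^b$. Since $\mathcal G$ is not rich, there are infinitely many $t$ such that $\log s(G_i)<t^{1/(2b)}$ for all $i\le t$. For $N=\lfloor t^{1/b}\rfloor$, part (a) answers all the queries in time $2^{O(\sqrt N)}$. NP-hardness would give such a reduction for every $q$, contradicting SETH. ∎

### A.2 Lower bounds

**Definition 5.** An *$\ell$-bit decoder* for $G$ is a circuit that maps each $S\subseteq\Omega$ to a list of strings in $\{0,1\}^\ell$, such that

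- the set $D(S)$ of listed strings satisfies $D(gS)=D(S)$ for all $g\in G$; and
- every string in $\{0,1\}^\ell$ belongs to some $D(S)$.

We need two constructions, whose proofs we defer to Appendix C. Throughout, $\ell_0$ is a sufficiently large absolute constant.

**Proposition 4.** *There is an algorithm that, given $G$ and $\ell\ge\ell_0$, runs in time polynomial in $n$ and $\ell$, and either outputs an $\ell$-bit decoder for $G$ or correctly reports that $s(G)\le(n+1)^{\ell^{1004}}$.*

**Proposition 5.** *There is an algorithm that, given $G$, runs in time $s^{O(1)}$, where $s=s(G)$. It outputs $s$ and a decoder with $(1-o(1))\log s$ bits and size $n^{O(1)}s^{o(1)}$. The $o(1)$ terms tend to $0$ as $s\to\infty$, uniformly in $G$.*

Given an $\ell$-bit decoder and a formula $\varphi$ on at most $\ell$ variables, truncate the decoded strings to assignments for $\varphi$. Let $\operatorname{val}(S)$ be $0$ if no member of $D(S)$ satisfies $\varphi$. Otherwise, let it be one more than the largest number of true variables in a satisfying member.

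This function is $G$-invariant, and has a circuit of size polynomial in the sizes of $D$ and $\varphi$. Its maximum, $\operatorname{opt}(\varphi)$, is $0$ if $\varphi$ is unsatisfiable. Otherwise it is one more than the largest number of true variables in any satisfying assignment.

We build two $G$-symmetric models. In both, the only exogenous variable $U$ has value $0$, the range of $O$ is $\{0,\ldots,\ell+1\}$, $\mathbf u(o)=o$, and $d=\ell+1$. Let $S$ denote the set of variables in $\Omega$ with value 1.

The model $M_1$ has a binary variable $X$ and the equations
$$X=U,\qquad Y=X\quad(Y\in\Omega),\qquad O=X\cdot\operatorname{val}(S).$$
All actual values are $0$. By setting $X$ to 1 and holding part of $\Omega$ at its actual value, we can produce any $S$. The contrasts for $X$ are therefore the nonzero values of $\operatorname{val}$, and
$$QH(M_1,0,X)=\operatorname{opt}(\varphi).\tag{1}$$

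The model $M_2$ has a binary variable $X$ and a variable $X'$ with range $\{0,\ldots,\ell+1\}$. Its equations are $X=U$, $X'=U$, $Y=\min(1,X')$ for $Y\in\Omega$, and
$$O=\begin{cases}X'&\text{if }\operatorname{val}(S)\ge2X'-X,\\0&\text{otherwise.}\end{cases}$$
Again, all actual values are $0$. An outcome $j\ge1$ cannot be produced without intervening on $X'$. It can be produced using $X'$ alone iff $\operatorname{opt}(\varphi)\ge2j$, and using both variables iff $\operatorname{opt}(\varphi)\ge2j-1$. Hence
$$QH(M_2,0,\{X,X'\})>0\iff\operatorname{opt}(\varphi)\text{ is odd}.\tag{2}$$

*Proof of Theorem 1(b).* Computing the size of a maximum clique is $\mathrm{FP}^{\mathrm{NP}[\log n]}$-complete [16], and deciding its parity is $\Theta_2^p$-complete [5, 22]. Given a graph with at most $\ell$ vertices, where $\ell\ge\ell_0$, let $\varphi$ say that the true variables form a clique. Then $\operatorname{opt}(\varphi)$ is the clique number plus one.

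By richness, and because $n_i$ is polynomial in $i$, some $i\le\ell^{O(1)}$ has $s(G_i)>(n_i+1)^{\ell^{1004}}$. Running Proposition 4 for all $i$ up to this bound yields an $\ell$-bit decoder for some $G_i$ in polynomial time. Now apply (1) and (2). Membership was shown above. ∎

*Proof of Theorem 1(c).* Suppose that there is such an algorithm, with $0<\varepsilon<1$. Choose $a\ge1$ so that the algorithm of Proposition 5 takes at most $s^a$ steps. Choose $\gamma>0$ so small that, when $n$ and the size of the decoder are at most $s^\gamma$, the supposed algorithm handles $M_1$ in time $s^{1-3\varepsilon/4}|\varphi|^{O(1)}$.

Given a $q$-CNF formula on $N$ variables, consider each $i\le2^{N/4}$. Spend at most $2^{N/2}$ steps generating $G_i$ and running Proposition 5. Look for a completed run in which $n_i$ and the size of the decoder are at most $s^\gamma$, and
$$\log s\ge N/(4a),\qquad(1-\varepsilon/4)\log s\le\ell\le N.$$
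If there is none, use exhaustive search. Otherwise, try all values of $N-\ell$ of the variables, and decide each remaining formula using (1). Up to factors polynomial in $N$, the total time in this case is
$$2^{3N/4}+2^{N-\ell}s^{1-3\varepsilon/4}\le2^{3N/4}+2^{(1-\varepsilon/(8a))N}.$$

Since $\mathcal G$ is not tame, $n_i=s(G_i)^{o(1)}$ along an infinite subsequence. For all large $i$ in this subsequence, the search succeeds when $N=\lceil3a\log s(G_i)\rceil$. The saving in the exponent does not depend on $q$, contradicting SETH. ∎

## Appendix B: The Structure of a Symmetry Group

A group on $m$ points is a *giant* if it contains the alternating group on those points. We show that $G$ has either one of three useful features or a structure resembling the population of Example 1.

**Lemma 6.** *Given $G$, an integer $L\ge2$, and a prime $p\ge4L^3$, we can find one of the following in time polynomial in $n$ and $p$.*

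- **S1.** *More than $L$ orbits of $G$ on $\Omega$.*
- **S2.** *A $G$-invariant collection of more than $L$ disjoint sets, each of size more than $L$.*
- **S3.** *A subgroup of index at most $L$, with coset representatives, that induces a primitive group other than a giant on a collection of at least $p$ disjoint nonempty sets.*
- **S4.** *A partition of $\Omega$ into an invariant set $\Omega_0$, with $|\Omega_0|\le pL^3$, and sets called* arrays. *Each array is partitioned into at least $p$ rows of equal size, and $G$ permutes the arrays and the rows. The sum $k$ of the row sizes, taking one row from each array, is at most $L^3$. For any three rows of an array, some element of $G$ cycles them and fixes all other points. We call such an element a* rotation.

*Proof.* Assume that S1 fails. Put the orbits of size at most $L$ into $\Omega_0$.

For each other orbit, compute a maximal chain of block systems, starting from the singletons. Call the blocks of the first system with block size greater than $L$ *large*, and call the blocks of the preceding system *cells*. Unless we have S2, the orbit has at most $L$ large blocks. By maximality, the stabilizer of a large block acts primitively on the cells in it. Let $m$ be the number of these cells.

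If $m<p$, put the orbit into $\Omega_0$. Its size is less than $pL^2$. The group induced on it embeds in a wreath product of symmetric groups of degree less than $p$, so has order prime to $p$. If $m\ge p$, then unless we have S3, the action on the cells is a giant. From now on we consider only large blocks outside $\Omega_0$. There are at most $L^2$ of them.

Let $K$ consist of the elements that fix $\Omega_0$ pointwise, preserve every large block, and permute the cells of each block evenly. This is a normal subgroup, computable in polynomial time, and it contains every element of $p$-power order. A $p$-cycle on the cells of a block lifts to an element of $p$-power order. So $K$ induces the full alternating group on the cells of each block.

By Scott's lemma [20], a subdirect product of nonabelian simple groups is a direct product of full diagonal subgroups. Also, every automorphism of an alternating group of degree at least 7 comes from a permutation of its points [7]. Thus the large blocks fall into classes with the following properties. Within a class, the cells of different blocks are matched, and $K$ permutes matched cells in the same way. On different classes, $K$ acts independently.

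Let an array be the union of a class, and let a row be the union of a set of matched cells. Two cells are in the same row iff they have the same stabilizer in $K$, and the arrays correspond to the $K$-orbits on rows. So rows and arrays can be computed, and $G$ permutes them. Since cells have size at most $L$, we have $k\le L^3$.

It remains to find rotations. Choose a prime $q$ with $L^3<q<2L^3$. Any $q$-cycle on the rows of one array is induced by an element of $K$ that preserves all other rows. By taking a suitable power, we may assume that this element has $q$-power order. Since rows have fewer than $q$ points, it fixes all the other rows pointwise.

An array has more than $2q$ rows, so we can take two such elements $g,h$ whose cycles share exactly one row $R$. The commutator $ghg^{-1}h^{-1}$ cycles $R$, $gR$, and $hR$, and fixes all other points. These three rows can be prescribed. ∎

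Suppose that S4 holds. A *pattern* is a pair $(R,T)$, where $R$ is a row and $T\subseteq R$. Two patterns $(R,T)$ and $(R',T')$ in the same array have the same *type* if some $g\in G$ maps one to the other and fixes two further rows of that array pointwise. The *profile* of $S\subseteq\Omega$ records, for each type, the number of rows $R$ for which $(R,S\cap R)$ has that type.

**Lemma 7.** *Having the same type is a $G$-invariant equivalence relation, and rotations preserve each type. Moreover:*

1. *For each row $R$, the types of its array correspond to the orbits on subsets of $R$ of a group $\Lambda_R$ that is computable in polynomial time.*
2. *The group induced by $G$ on types has order at most $k!$.*
3. *The sets with a given profile and a given intersection with $\Omega_0$ meet at most $4^k$ orbits of $G$.*

*Proof.* We first prove the following claim.

> $(*)$ If $(R,T)$ and $(R',T')$ have the same type, and $Z_1,Z_2$ are any two further rows of the array, then one pattern is mapped to the other by an element that moves only points of $R\cup R'\cup Z_1\cup Z_2$.

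Suppose first that $Z_1,Z_2$ are the rows fixed by the witness $g$. Let $t$ be a rotation of $R,Z_1,Z_2$. Then $gt^{-1}g^{-1}t$ agrees with $g$ on $R$, and moves only points of the stated rows. Conjugating by a product of rotations that avoid $R$ and $R'$ replaces $Z_1,Z_2$ by any other pair. This proves $(*)$.

Transitivity follows, because two witnesses can be chosen to move at most five rows in total. Reflexivity, symmetry, $G$-invariance, and the statement about rotations are immediate from the definition.

For (1), choose two further rows. Let $\Lambda_R$ be induced on $R$ by the elements that preserve $R$ and fix those two rows pointwise. Every pattern of the array can be moved to $R$ by a rotation. By $(*)$, applied with a different pair of rows, two patterns on $R$ have the same type iff they are in the same $\Lambda_R$-orbit.

For (2), choose a reference row in each array. Multiplying any $g\in G$ by rotations makes it preserve the union of the reference rows, without changing its action on types. That action is then determined by a permutation of these $k$ points.

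For (3), designate two spare rows in each array, and let $S,S'$ be two of the sets in question. Products of rotations realize all even permutations of the rows of an array. Using the spare rows to correct parity, we can move $S'$ so that it has the same type as $S$ on every other row. By $(*)$, we can then make it equal to $S$ on those rows, one at a time, disturbing only the spare rows. So the orbit of $S'$ contains a set that agrees with $S$ outside $2k$ fixed positions. ∎

## Appendix C: Constructing Decoders

We repeatedly use four observations.

- **D1.** If $G$ has at least $\ell$ orbits, we get an $\ell$-bit decoder by letting bit $j$ say whether $S$ meets the $j$th orbit.
- **D2.** If $G$ permutes at least $\ell$ disjoint sets of size at least $\ell$, we get one by letting bit $j$ say whether one of them contains exactly $j$ points of $S$.
- **D3.** A decoder $D$ for a subgroup $H$ gives the decoder $S\mapsto\bigcup_gD(gS)$ for $G$, where $g$ ranges over representatives of the cosets $Hg$.
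- **D4.** If $G$ permutes a collection of disjoint nonempty sets, a decoder for the induced group gives one for $G$. We apply it to the members of the collection that meet $S$.

The decoders in D1 and D2 output a single string, so in those cases $s(G)\ge2^\ell$. We also convert algorithms to circuits, with polynomial overhead, without further comment.

### C.1 Decoders of polynomial size

The difficult case is S3. The idea is to represent a step function by the local density of $S$, recover that function by projection onto an invariant convex set, and store one bit in each step. The projection estimate is the standard one for least squares over a convex hull, as in convex aggregation [12].

**Lemma 8.** *Given $\ell\ge\ell_0$ and a primitive group $P$, other than a giant, on a set $\Gamma$ of size $m\ge\ell^{1000}$, we can construct an $\ell$-bit decoder for $P$ in polynomial time.*

*Proof.* If $|P|\le m^4$, apply D1 and D3 to the trivial subgroup. If a point stabilizer $P_x$ has at least $\ell$ orbits, apply them to $P_x$. Assume that neither holds.

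**Step 1: a set with few images.** We find a set $Q\subseteq\Gamma$ with $m^{1/3}\le|Q|\le m/2$ whose orbit $\mathcal Q$ has at most $m^2$ members.

Suppose that $P$ is not 2-transitive. Let $\Delta$ be a largest orbit of $P_x$ other than $\{x\}$, and let $Q$ be a largest orbit other than $\{x\}$ and $\Delta$. Then $|Q|\le m/2$ and $|\mathcal Q|\le m$.

The invariant digraph in which the out-neighbors of $x$ are $Q$ is strongly connected, by primitivity. So some arc enters $\Delta$ from another orbit of $P_x$, which has size at most $|Q|$. Every point of $\Delta$ then receives an arc from that orbit. Hence $|Q|^2\ge|\Delta|\ge m/\ell\ge m^{2/3}$.

If $P$ is 2-transitive, we use the classification of these groups [7, Section 7.7]. For large $m$, the groups with socle $\mathrm{PSL}(2,r)$, $\mathrm{PSU}(3,r)$, or a Suzuki or Ree group have order at most $m^4$, as do the affine groups of prime degree. Three cases remain.

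- The socle is regular and elementary abelian of order $r^e$, with $r$ prime and $e\ge2$. Let $Q$ be an orbit of a subgroup of index $r$ in the socle. This is an affine hyperplane.
- The socle is $\mathrm{PSL}(e,r)$, with $e\ge3$, acting on a projective space. Let $Q$ be a hyperplane. The line through $x,y$ is the complement of the largest orbit of $P_{x,y}$, so a hyperplane can be found greedily as a maximal proper set closed under lines.
- The group is $\mathrm{Sp}(2e,2)$, and $m=2^{e-1}(2^e\pm1)$. A two-point stabilizer has two orbits on the remaining points, one of size $2^{2e-2}$. Let $Q$ be the smaller one.

In each case $Q$ has the required properties. The algorithm tries these constructions and checks the sizes of $Q$ and $\mathcal Q$.

**Step 2: a step function.** Put $\nu=|Q|$, $\rho=\nu/m$, and $\beta=\ell^8$. We claim that some function $\psi$, a sum of fewer than $\beta$ indicator functions of members of $\mathcal Q$ with repetitions allowed, takes each of $\ell$ nonzero values at least $\nu/(2\beta)$ times. We need only its existence.

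Let $Q_1,Q_2,\ldots$ be independent uniform members of $\mathcal Q$. If $\rho\le\ell^{-2}$, the expected value of $\sum_{i<j\le\ell}|Q_i\cap Q_j|$ is $\binom\ell2\rho\nu\le\nu/2$. So for some choice, $\psi=\sum_{j\le\ell}j\,1_{Q_j}$ takes each of the values $1,\ldots,\ell$ at least $\nu/2$ times.

Now suppose that $\rho>\ell^{-2}$. Let $\sigma(y,z)$ be the probability that $Q_1$ contains exactly one of $y,z$. This is an invariant pseudometric, whose average over all ordered pairs is $2\rho(1-\rho)\ge\rho$.

For $y\ne z$, the graph whose edges are the images of $\{y,z\}$ is connected, by primitivity. Its diameter is less than $\ell$, since distance from $x$ is constant on the orbits of $P_x$. The triangle inequality gives $\sigma(y,z)\ge\rho/\ell>\ell^{-3}$.

Take $\psi=\sum_{j\le\ell^4}w_j1_{Q_j}$, where the $w_j$ are independent and uniform in $\{1,\ldots,\ell^3\}$. Distinct points receive equal values with probability at most $e^{-\ell}+\ell^{-3}$. The expected number of ordered pairs with equal values is therefore at most
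$$m^2(e^{-\ell}+\ell^{-3}+1/m)\le\bigl(m/(4\ell)\bigr)^2.$$
So for some choice, every level set has size at most $m/(4\ell)$. The level sets of size less than $\nu/(2\beta)$ cover at most $m/2$ points. At least $2\ell$ level sets remain, which proves the claim.

**Step 3: the decoder.** Let $\mathcal H\subseteq\mathbb R^\Gamma$ be the convex hull of $0$ and the indicator functions of the members of $\mathcal Q$. Given $S$, compute the point $\pi$ of $\mathcal H$ nearest to $1_S$ in Euclidean norm. This can be done exactly in polynomial time, since it is a convex quadratic program [15].

Round each coordinate of $\pi$ to the nearest multiple of $1/\beta$, with ties rounded up. For $1\le a<\beta$, let $\widehat C_a$ be the set of coordinates rounded to $a/\beta$, and put
$$t_a=\sum_{z\in\widehat C_a}\bigl(1_S(z)-a/\beta\bigr).$$
Output, in order of $a$, the signs of those $t_a$ with $|t_a|>\nu\beta^{-6}/4$, padding or truncating to $\ell$ bits. The output is invariant, because $\mathcal H$ is invariant and the nearest point is unique.

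**Step 4: every string occurs.** Let $f=\psi/\beta\in\mathcal H$, and let $C_a=\psi^{-1}(a)$. The support of $f$ has size at most $\beta\nu$. Given $\ell$ signs, obtain $f^*$ from $f$ by adding $\pm\beta^{-5}$, with those signs, on the $\ell$ level sets from Step 2. Then $f^*$ takes values in $[0,1]$, and
$$\|f^*-f\|^2\le E,\qquad\text{where }E=\nu\beta^{-9}.$$

Put each $z$ into $S$ independently with probability $f^*(z)$. By Hoeffding's inequality, for any fixed set $C$, the probability that $|\langle1_S-f^*,1_C\rangle|>E$ is at most
$$2\exp\bigl(-2E^2/(\beta\nu)\bigr)=2\exp(-2\nu\beta^{-19})\le2\exp(-2m^{1/6}).$$
We can therefore fix an $S$ for which $|\langle1_S-f^*,1_C\rangle|\le E$ whenever $C$ is in $\mathcal Q$ or is one of the $C_a$.

By convexity, $|\langle1_S-f^*,h\rangle|\le E$ for all $h\in\mathcal H$. Since $\pi$ is the nearest point and $f\in\mathcal H$,
$$\begin{aligned}\|\pi-f\|^2&\le\langle1_S-f,\pi-f\rangle\\&\le2E+\langle f^*-f,\pi-f\rangle\\&\le2E+\tfrac12E+\tfrac12\|\pi-f\|^2.\end{aligned}$$
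Thus $\|\pi-f\|^2\le5E$. At most $20\beta^2E$ coordinates are rounded to a value different from that of $f$, so
$$\Bigl|t_a-\sum_{z\in C_a}\bigl(f^*(z)-f(z)\bigr)\Bigr|\le20\beta^2E+E\le21\nu\beta^{-7}<\nu\beta^{-6}/4.$$
The sum on the left is $0$ for a level that was not chosen. For a chosen level, it has the prescribed sign and absolute value at least $\nu\beta^{-6}/2$. So the decoder outputs the given signs. ∎

*Proof of Proposition 4.* Apply Lemma 6 with $L=\ell$ and a prime $p$ between $\ell^{1000}$ and $2\ell^{1000}$. Cases S1 and S2 are handled by D1 and D2. Case S3 is handled by Lemma 8, D4, and D3.

In case S4, choose a row $R$ in each array. Run Lemma 3 for $\Lambda_R$, one size at a time, until more than $\ell$ orbits have been found or all sizes are exhausted. Each new size multiplies the number of orbits found by at most $n+1$, so this takes polynomial time.

Suppose that every array has at most $\ell$ types. There are then at most $\ell^4$ types in all, and Lemma 7(3) gives
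$$s(G)\le2^{p\ell^3}(n+1)^{\ell^4}4^{\ell^3}\le(n+1)^{\ell^{1004}}.$$
We report this.

Otherwise, for some array and some $j$, we can recognize in polynomial time the types of all patterns $(R,T)$ with $|T|\le j$, and there are more than $\ell$ such types. Let bit $i$, for $1\le i\le\ell$, say whether one of these types occurs in exactly $i$ rows. This string is invariant under the stabilizer of the array.

To obtain any given string, use the $i$th type on $i$ rows if bit $i$ is 1, and on no rows otherwise. Fill the remaining rows, of which there are more than $\ell$, with the $(\ell+1)$st type. The stabilizer of the array has index at most $n$, so D3 completes the proof. ∎

### C.2 Decoders of almost optimal length

We use two published results.

- A primitive group of degree $m$ that is not a giant has order less than $50m^{\sqrt m}$ (Maróti [18]).
- Given a permutation group on $m$ points and a subset of the points, a canonical representative of its orbit can be computed deterministically in time $\exp((\log m)^{O(1)})$. This is Babai's canonical form for strings [1].

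*Proof of Proposition 5.* Use Lemma 3 to compute $s$ and a list of orbit representatives. We may assume that $s$ is large. Apply Lemma 6 with $L=\lceil\log s\rceil$ and a prime $p$ between $L^{\lceil\log L\rceil}$ and twice that number.

Cases S1 and S2 would give $s\ge2^{L+1}$, so they cannot occur. In case S3, the subgroup would have at most $Ls\le L2^L$ orbits on subsets. But by Maróti's bound it would have at least $2^m/(50m^{\sqrt m})$ orbits, where $m\ge4L^3$. So S4 holds.

We next show that $k$ is small. The subgroup preserving every array has index at most $k!$. For each array, and each $j$ from 1 to its row size, this subgroup preserves the number of rows containing exactly $j$ points of $S$. These $k$ numbers can be prescribed independently in $\{0,\ldots,\lfloor p/k\rfloor\}$. Hence, if $k>0$,
$$2^L\ge s\ge(p/k)^k/k!\ge(p/L^6)^k.$$
It follows that $k=O(L/\log^2L)$, and so $k!\,4^k=s^{o(1)}$.

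Define $\Phi(S)$ to be the pair consisting of

- the canonical form of $S\cap\Omega_0$ under the group induced on $\Omega_0$, and
- the lexicographically least image of the profile of $S$ under the group induced on types.

This function is $G$-invariant. Since $\log|\Omega_0|=O(\log^2L)$, its first component can be computed in time $\exp((\log L)^{O(1)})=s^{o(1)}$. For the second, we tabulate the types of the at most $n2^k$ patterns and the at most $k!$ permutations of types. So we can construct a circuit for $\Phi$ of size $n^{O(1)}s^{o(1)}$.

Each value of $\Phi$ is taken on at most $k!\,4^k$ orbits. Indeed, each orbit with that value has a member whose intersection with $\Omega_0$ is the first component. The profile of this member is one of at most $k!$ images of the second component, and Lemma 7(3) applies. Thus the image $\mathcal Y$ of $\Phi$ has size $s^{1-o(1)}$. We list it by evaluating $\Phi$ on the orbit representatives.

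It remains to turn $\Phi$ into a decoder. View its values as vectors over $\mathbb F_2$, and let $\ell=\lfloor\log|\mathcal Y|\rfloor$. Choose $\ell$ linear forms in turn, each separating at least half of the pairs of distinct elements of $\mathcal Y$ that have not yet been separated. A random form separates each pair with probability $1/2$, so the method of conditional expectations finds these forms in time $s^{O(1)}$.

Let $h$ be the resulting linear map to $\mathbb F_2^\ell$. The number of ordered pairs in $\mathcal Y$ with equal images is at most
$$|\mathcal Y|+|\mathcal Y|^22^{-\ell}\le|\mathcal Y|^22^{1-\ell}.$$
By Cauchy–Schwarz, $|h(\mathcal Y)|\ge2^{\ell-1}$.

We finish by covering with translates, as in Lautemann [17]. By averaging, some translate of $h(\mathcal Y)$ covers at least half of any given subset of $\mathbb F_2^\ell$. So we can greedily find $z_0,\ldots,z_\ell$ such that the sets $h(\mathcal Y)+z_j$ cover $\mathbb F_2^\ell$. Then
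$$D(S)=\{h(\Phi(S))+z_j:0\le j\le\ell\}$$
is the required decoder. ∎
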